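# Global Optimality of the Proximal Point Method from Almost Every Initial Point for Analytic Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine when the proximal point method, with subproblems solved only up to stationarity, globally minimizes a real analytic quasiconvex function $f$, bounded from below, from almost every initial point. Let $Z$ be the set of critical points that are not global minimizers, and fix in advance parameters $\lambda_k>0$ with $\sum 1/\lambda_k=+\infty$. We prove that the initial points from which some proximal sequence fails to be minimizing form a set of Hausdorff dimension at most $\dim Z+1$. This set has measure zero if and only if $Z$ contains no hypersurface. From every other initial point, all proximal sequences converge to a global minimizer whenever one exists. If $Z$ contains no hypersurface and the parameter is constant and large enough, we obtain the rate $f(x^k)-\min f=O(1/k)$ for all initial points of a compact sublevel set, except a set of volume $O(k^{-\gamma})$. The dimension bound and the characterization also hold on the nonnegative orthant, for objectives locally Lipschitz up to the boundary and a class of distances containing the usual Bregman distances and $\varphi$-divergences. Examples show that they fail for $C^\infty$ objectives and for the logarithmic-quadratic distance.

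**Keywords:** Proximal point method, quasiconvex functions, real analytic functions, degenerate critical points, proximal distances, global optimality.

## 1 Introduction

This paper is concerned with the optimality of the limit of the proximal point method when the objective function is quasiconvex.

We begin with the problem
$$\min\{f(x):x\in\mathbb R^n\}.\tag{1.1}$$
The method of Martinet [17] and Rockafellar [23] obtains $x^k$ by minimizing $f+(\lambda_k/2)\|\cdot-x^{k-1}\|^2$. For convex $f$, Güler [11] showed that $f(x^k)\to\inf f$ provided that
$$\sum_{k=1}^{\infty}1/\lambda_k=+\infty.\tag{1.2}$$
For the constrained problem
$$\min\{f(x):x\ge0\},\tag{1.3}$$
the squared norm is replaced by a proximal distance $d$. The standard choices are Bregman distances, $\varphi$-divergences and second order homogeneous distances; see Auslender and Teboulle [5].

When $f$ is only quasiconvex, the subproblems need not be convex. For this reason Papa Quiroz and Oliveira [21] accept as $x^k$ any stationary point of the subproblem. For continuous $f$ with a minimizer and bounded $\{\lambda_k\}$, they prove convergence to a critical point. To guarantee a global minimizer they assume that $\lambda_k\to0$ and that every subproblem is solved globally. They end by asking for a better condition on $\{\lambda_k\}$ that gives an optimal solution.

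Related results are found in [8, 10, 13, 19, 22]. Convergence to a critical point is also known under Łojasiewicz-type assumptions [4, 7]. Optimality of the limit has been obtained for strongly quasiconvex and quasar-convex functions [3, 14], but smooth functions in those classes have no non-optimal critical points. Normalized subgradient methods can pass through such points [12], because their step lengths do not depend on the size of the gradient. The proximal method has no such mechanism.

Another line of work shows that first order methods avoid strict saddle points from almost every initial point [15, 20]. Muşat and Boumal [18] prove this for the proximal method with variable, sufficiently small steps. Achour, Hryniewicz and Westdickenberg [1] use a blow-up to treat, for gradient flows, certain degenerate saddles which they call weakly strict. The difficulty is that none of these results applies here. At every non-optimal critical point of an analytic quasiconvex function the Hessian vanishes, and for $n\ge2$ the point is not weakly strict (Remark 2.1). Degenerate critical points can attract open sets even when they are isolated, as the gradient flow of $x^3+y^2$ shows.

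We prove that quasiconvexity and analyticity together leave only one obstruction. Let $f$ be real analytic, quasiconvex and bounded from below, and let $Z$ be its set of non-optimal critical points.

- For problem (1.1), fix any parameters satisfying (1.2). The initial points from which some choice of stationary points fails to give $f(x^k)\to\inf f$ form a set of dimension at most $\dim Z+1$. This set is null if $\dim Z\le n-2$ and has interior points otherwise (Theorem 3.1). Thus, unless $Z$ contains a hypersurface, the condition from the convex case answers the question of [21] for almost every initial point. No upper or lower bound on $\lambda_k$ is needed.

- Suppose that $\dim Z\le n-q$ with $q\ge2$, that $x^0$ is uniformly distributed in a compact sublevel set with interior points, and that the parameter is constant and large enough. Then the iterates come within distance $\delta$ of the part of $Z$ in that sublevel set with probability $O(\delta^{q-1})$. The rate $O(1/k)$ holds with probability $1-O(k^{-\gamma})$ for some $\gamma>0$ (Theorem 3.2). The proof rests on a geometric fact of independent interest: away from the minimizers, the level sets of $f$ have locally bounded curvature, even near critical points (Theorem 2.2).

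- For problem (1.3), with $f$ analytic in the open orthant and locally Lipschitz on the closed one, the first result holds for a class of distances that includes the usual Bregman distances and $\varphi$-divergences. Only interior critical points count (Theorem 4.1). The result is false for the logarithmic-quadratic distance (Example 4.1).

The dimension bound is attained by polynomials of degree six, and analyticity cannot be replaced by $C^\infty$ smoothness (Examples 3.1 and 3.2).

Section 2 develops the local theory of non-optimal critical points. Section 3 treats the unconstrained method and Section 4 the method on the orthant. Section 5 contains final comments.

## 2 Basic Results

In this section $\Omega\subset\mathbb R^n$ is open and convex, and $f:\Omega\to\mathbb R$ is real analytic and quasiconvex. We write
$$f^*=\inf_\Omega f,\qquad Z=\{x\in\Omega:\nabla f(x)=0,\ f(x)>f^*\}.$$
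The symbol $\dim$ denotes Hausdorff dimension, with $\dim\emptyset=-\infty$. The letter $C$ denotes positive constants that may change from line to line.

### 2.1 Quasiconvex and Analytic Functions

A function is quasiconvex if its sublevel sets are convex. This property is preserved by pointwise limits and by composition with affine maps. Every differentiable quasiconvex function satisfies
$$f(y)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\le0.\tag{2.1}$$
Applying this to $y+\varepsilon\nabla f(x)$ and letting $\varepsilon\downarrow0$ gives
$$\nabla f(x)\ne0,\quad\langle\nabla f(x),y-x\rangle=0\ \Longrightarrow\ f(y)\ge f(x).\tag{2.2}$$

We use the following classical results, which do not require quasiconvexity.

**Theorem 2.1**

**a.** *The critical set of $f$ is a locally finite union of connected analytic submanifolds. In particular, $f$ takes finitely many values on the critical points in a compact set.*

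**b.** *If $A$ is semianalytic and $a\in\overline A$, there is an analytic arc $\xi$ with $\xi(0)=a$ and $\xi(\sigma)\in A$ for small $\sigma>0$.*

**c.** *Let $K\subset\Omega$ be compact and semianalytic, and suppose that the set $K_0$ of critical points in $K$ is nonempty. Then $\operatorname{dist}(x,K_0)^\theta\le C\|\nabla f(x)\|$ on $K$ for some $\theta>0$. Also, each $p\in\Omega$ has a neighborhood on which $|f-f(p)|\le C\|\nabla f\|$.*

**d.** *The $\delta$-neighborhood of a compact semianalytic set of dimension at most $n-q$ has volume at most $C\delta^q$ for $0<\delta\le1$.*

**Proof.** See [6, 16] for **a**–**c** and [24] for **d**. ■

Since $f$ is constant on each manifold in **a**, the set $Z$ is a union of some of them. If $Z\neq\emptyset$, then $f$ is not constant, so $\dim Z\le n-1$. Equality holds exactly when $Z$ contains a hypersurface.

### 2.2 Non-Optimal Critical Points

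**Lemma 2.1** *For each $p\in Z$ there are a unique odd integer $m\ge3$ and a unique vector $\ell_p\ne0$ such that*
$$f(p+v)=f(p)+\tfrac1m\langle\ell_p,v\rangle^m+O(\|v\|^{m+1}).\tag{2.3}$$
*Moreover, $\nabla f(x)/\|\nabla f(x)\|\to\ell_p/\|\ell_p\|$ as $x\to p$ through noncritical points. In particular, if $\langle\ell_p,v\rangle>0$, then $\partial_vf\ge0$ near $p$.*

**Proof.** Let $P$, of degree $m\ge2$, be the first nonzero homogeneous term of $f(p+\cdot)-f(p)$. It is quasiconvex, since
$$P(v)=\lim_{\sigma\downarrow0}\sigma^{-m}\big(f(p+\sigma v)-f(p)\big).$$
If $f(u)<f(p)$, quasiconvexity gives $P(u-p)\le0$. Such points $u$ fill a nonempty open set, so $P(v)<0$ for some $v$. If $m$ were even, we would have $0=P(0)\le\max\{P(v),P(-v)\}<0$. Hence $m$ is odd, and $-P(v)=P(-v)$ is also quasiconvex.

The set $E=\{P=0\}$ is therefore a convex symmetric cone, that is, a subspace. Its complement is disconnected, so $E$ is a hyperplane. Let $v\notin E$ and $w\in E$. The polynomial $\sigma\mapsto P(v+\sigma w)$ has no zeros. If it were not constant, it would tend to the same infinite value at both ends, contradicting the quasiconvexity of $P$ or of $-P$. Thus $P$ is invariant under translations in $E$, which gives (2.3).

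Now let $w$ be a limit of vectors $\nabla f(x_i)/\|\nabla f(x_i)\|$ with $x_i\to p$. If $\langle\ell_p,v\rangle<0$, fix $\sigma>0$ with $f(p+\sigma v)<f(p)$. For large $i$ we can apply (2.1) to $x_i$ and $p+\sigma v$, and in the limit $\langle w,v\rangle\le0$. This forces $w=\ell_p/\|\ell_p\|$. ■

**Remark 2.1** The form of $P$ for odd $m$ also follows from the description of quasiconvex polynomials of odd degree in [2]. By (2.3), $\nabla^2f(p)=0$. For $n\ge2$, the restriction of $P$ to the unit sphere has critical points on $E$ with value zero and Morse index zero. Hence $p$ is not weakly strict in the sense of [1].

**Lemma 2.2** *If $\dim Z=n-1$, there are $p\in Z$ and an open ball $B\subset\Omega$ centered at $p$ such that every point of $B\cap\{f=f(p)\}$ is critical.*

**Proof.** Take a connected analytic hypersurface $\Sigma\subset Z$ and $p\in\Sigma$. As $f$ is constant on $\Sigma$, (2.3) shows that the tangent space of $\Sigma$ at $p$ is $\ell_p^\perp$. Near $p$ we have $\partial_{\ell_p}f\ge0$ and $\partial^m_{\ell_p}f>0$, so $f$ is strictly increasing along segments with direction $\ell_p$. Every point close enough to $p$ lies on such a segment through a point of $\Sigma$. If its value is $f(p)$, it must be that point of $\Sigma$. ■

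### 2.3 Curvature of the Level Sets

**Theorem 2.2** *For every compact set $K\subset\{f>f^*\}$ there is $C$ such that, for all noncritical $x\in K$ and all unit vectors $\tau\perp\nabla f(x)$,*
$$0\le\langle\nabla^2f(x)\tau,\tau\rangle\le C\|\nabla f(x)\|,\qquad\|\nabla^2f(x)\|^2\le C\|\nabla f(x)\|.\tag{2.4}$$

**Proof.** Nonnegativity follows from (2.2). It suffices to prove the upper bounds near a point $p\in Z$.

Choose a basis of vectors $v$ with $\langle\ell_p,v\rangle>0$. Each function $g=\partial_vf$ is nonnegative near $p$. For a small fixed $\eta>0$ and $x$ near $p$,
$$0\le g(x-\eta\nabla g(x))\le g(x)-(\eta/2)\|\nabla g(x)\|^2.$$
This is Glaeser's inequality [9], and it gives the second estimate.

Suppose that the first estimate fails in every neighborhood of $p$. We use a Newton polygon argument. The semianalytic set of triples $(x,\tau,r)$ satisfying
$$\|\tau\|=1,\quad\langle\nabla f(x),\tau\rangle=0,\quad0<\|\nabla f(x)\|^2\le r^2\langle\nabla^2f(x)\tau,\tau\rangle^2$$
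has a point $(p,\tau_0,0)$ in its closure. Take an arc $(x(\sigma),\tau(\sigma),r(\sigma))$ as in Theorem 2.1, **b**, and define
$$F(X,Y,\sigma)=f\big(x(\sigma)+X\ell_p+Y\tau(\sigma)\big)-f(x(\sigma))=\sum_{a,b}c_{ab}(\sigma)X^aY^b.$$
For small $\sigma>0$, on a fixed neighborhood of the origin, $F(\cdot,\cdot,\sigma)$ is quasiconvex and nondecreasing in $X$. By (2.2), it also satisfies $F(0,Y,\sigma)\ge0$.

Let $v_{ab}$ be the order of $c_{ab}$ at $\sigma=0$. Lemma 2.1 and the choice of the arc give $0<c_{10}\le C|r\,c_{02}|$ for small $\sigma>0$. Therefore
$$v_{00}=v_{01}=\infty,\qquad v_{m0}=0,\qquad v_{02}<v_{10}<\infty.$$
For $\beta>0$, define $w(\beta)$ and $\alpha(\beta)>0$ by
$$w(\beta)=\min_b\,(v_{0b}+b\beta)=\min_a\,(v_{a0}+a\,\alpha(\beta)).$$
This is possible because $\alpha\mapsto\min_a(v_{a0}+a\alpha)$ is an increasing bijection of $[0,\infty)$. The function $\alpha(\cdot)$ is continuous and has finitely many affine pieces. For large $\beta$,
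$$\alpha(\beta)=2\beta+v_{02}-v_{10}<2\beta.$$
Since $\alpha(0+)\ge0$, some piece has slope less than $2$. Hence there is an open interval $I$ on which the two minima are attained at unique indices $b=j$ and $a=i$, with
$$\rho:=\alpha'(\beta)=j/i<2.$$

The function $w_1(\beta)=\min_{a,b}(v_{ab}+a\alpha(\beta)+b\beta)$ is locally a minimum of finitely many affine functions on $I$. Fix $\beta\in I$ where it is differentiable. All pairs $(a,b)$ attaining the minimum then have the same value of $a\rho+b$. These pairs index the monomials of the nonzero polynomial
$$Q(X,Y)=\lim_{\sigma\downarrow0}\sigma^{-w_1}F(\sigma^\alpha X,\sigma^\beta Y,\sigma).$$
This polynomial is quasiconvex on $\mathbb R^2$ and nondecreasing in $X$, and $Q(0,Y)\ge0$.

If $w_1<w$, then $Q$ vanishes on both axes, so $Q\le0$ everywhere by quasiconvexity. Monotonicity then gives $Q=0$ for $X\ge0$, which is impossible. Thus $w_1=w$, and
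$$Q(X,0)=AX^i,\qquad Q(0,Y)=BY^j,\qquad AB\ne0.$$
It follows that $A,B>0$, that $i$ is odd and that $j$ is even. Every monomial of $Q$ satisfies $a\rho+b=j$.

By parity $\rho\ne1$, so $\rho\in(0,2)$ is not an integer. Hence no monomial has $a=1$, and $\nabla Q(0,1)=(0,jB)$. On the other hand, every monomial other than $AX^i$ has $a<i$. So $Q(X,2)\le Q(0,1)$ for very negative $X$. Inequality (2.1) for $Q$ now gives $jB\le0$, a contradiction. ■

### 2.4 Sequences Converging to a Non-Optimal Critical Point

Let $M$ be a locally Lipschitz map from $\Omega\times\Omega$ to the symmetric positive definite matrices, and fix arbitrary numbers $t_k>0$. We consider sequences of noncritical points satisfying
$$x^{k-1}-x^k=t_kM(x^k,x^{k-1})\nabla f(x^k),\qquad k\ge1.\tag{2.5}$$

The next theorem is the main step of the paper. Its proof shows that, near $Z$, such a sequence is determined by its limit and one scalar. As in Perron's method for stable manifolds, we estimate one variable forward in time and the others backward. A monotonicity argument, valid for all step sizes, takes the place of hyperbolicity.

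**Theorem 2.3** *There is a set $\mathcal E\subset\Omega$ with $\dim\mathcal E\le\dim Z+1$ such that every sequence of noncritical points that satisfies (2.5) and converges to a point of $Z$ has a term in $\mathcal E$.*

**Proof.** Let $Z_m$ be the set of points of $Z$ with exponent $m$ in (2.3). Fix $\bar p\in Z_m$ and put
$$e=\ell_{\bar p},\qquad\bar M=M(\bar p,\bar p),\qquad\Lambda=1+\frac{\|\bar Me\|}{\langle e,\bar Me\rangle}.$$
The map $G=\nabla\partial_e^{m-1}f/(m-1)!$ satisfies $G(p)=\langle\ell_p,e\rangle^{m-1}\ell_p$ on $Z_m$. Thus
$$\ell_p=G(p)/\langle G(p),e\rangle^{(m-1)/m}$$
is a Lipschitz function of $p\in Z_m$ near $\bar p$.

Write $s=s(p,x)=\langle\ell_p,x-p\rangle$. For small $\varepsilon>0$, let
$$\Gamma=\{(p,x):p\in Z_m,\ \|p-\bar p\|<\varepsilon,\ 0<s\le\varepsilon,\ \|x-p\|\le\Lambda s\}.$$
The constants below are independent of $\varepsilon$ and of $\{t_k\}$.

*Step 1: entrance into $\Gamma$.* Suppose that $x^k\to p\in Z_m$ with $\|p-\bar p\|<\varepsilon$. By Lemma 2.1 and (2.5), the direction of $x^{k-1}-x^k$ tends to that of $M(p,p)\ell_p$. If $\varepsilon$ is small, then for all large $k$,
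$$0<\|x^{k-1}-x^k\|\le\Lambda\langle\ell_p,x^{k-1}-x^k\rangle.$$
Summing over tails, we find $j$ such that $(p,x^k)\in\Gamma$ for all $k\ge j$. We call such a sequence $j$-admissible.

*Step 2: the rescaled gradient.* We claim that $N(p,x)=\nabla f(x)/s^{m-1}$ is $C$-Lipschitz on $\Gamma$ and satisfies $\|N-e\|\le C\varepsilon$.

Let $R(p,v)$ be the remainder after degree $m-1$ in the Taylor expansion of $\nabla f(p+v)$ in $v$. It is defined for all $p$ near $\bar p$, and its integral form gives
$$\|R\|+\|D_pR\|\le C\|v\|^m,\qquad\|D_vR\|\le C\|v\|^{m-1}.$$
On $\Gamma$ we have $N=\ell_p+R(p,x-p)/s^{m-1}$, which proves the bound on $N-e$.

Take $(p,x),(\tilde p,\tilde x)\in\Gamma$ with $s\ge\tilde s$, and let $\Delta=\|p-\tilde p\|+\|x-\tilde x\|$. Then $s-\tilde s\le C\Delta$, and the two remainders satisfy $\|R-\tilde R\|\le Cs^{m-1}\Delta$ and $\|\tilde R\|\le C\tilde s^m$. Hence
$$\Big\|\frac R{s^{m-1}}-\frac{\tilde R}{\tilde s^{m-1}}\Big\|\le\frac{\|R-\tilde R\|}{s^{m-1}}+(m-1)\|\tilde R\|\,\frac{s-\tilde s}{\tilde s^m}\le C\Delta,$$
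which proves the claim.

*Step 3: a scalar recursion.* For a $j$-admissible sequence put $s_k=s(p,x^k)$. For $k>j$ define
$$W_k=M(x^k,x^{k-1})N(p,x^k),\qquad a_k=\langle\ell_p,W_k\rangle^{1/(m-1)},\qquad V_k=\frac{W_k}{\langle\ell_p,W_k\rangle}.$$
Since $\|W_k-\bar Me\|\le C\varepsilon$, we have $1/C\le a_k\le C$ and $\|V_k\|\le C$. Both $a_k$ and $V_k$ are $C$-Lipschitz functions of $(p,x^k,x^{k-1})$. Equation (2.5) becomes
$$s_{k-1}-s_k=t_k(a_ks_k)^{m-1},\qquad x^{k-1}-x^k=(s_{k-1}-s_k)V_k.\tag{2.6}$$
In particular $s_k\downarrow0$ and $\sum_{k>j}\|x^{k-1}-x^k\|\le C\varepsilon$. It follows that
$$\sum_{k>j}\|V_{k+1}-V_k\|\le C\varepsilon.\tag{2.7}$$

*Step 4: comparison.* Take a second $j$-admissible sequence, marked with tildes, and set
$$D=\sup_{k\ge j}\|x^k-\tilde x^k\|,\qquad\delta_k=s_k-\tilde s_k.$$
Then $\|p-\tilde p\|\le D<\infty$, so $|a_k-\tilde a_k|+\|V_k-\tilde V_k\|\le CD$.

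If $\delta_k>\delta_{k-1}$, the first equation in (2.6) gives $a_ks_k<\tilde a_k\tilde s_k$, whatever the value of $t_k$. In that case
$$\delta_k<\tilde s_k(\tilde a_k-a_k)/a_k\le C\varepsilon D.$$
Thus $\delta_k\le\max\{\delta_{k-1},C\varepsilon D\}$ for every $k>j$. Using also the same inequality with the two sequences exchanged, we get
$$\sup_{k\ge j}|\delta_k|\le|\delta_j|+C\varepsilon D.\tag{2.8}$$

For $i\ge j$, sum the second equation in (2.6) over $k>i$. Subtraction and summation by parts give
$$x^i-\tilde x^i=p-\tilde p+\sum_{k>i}(\tilde s_{k-1}-\tilde s_k)(V_k-\tilde V_k)+\delta_iV_{i+1}+\sum_{k>i}\delta_k(V_{k+1}-V_k).$$
By (2.7) and (2.8), $D\le\|p-\tilde p\|+C|\delta_j|+C\varepsilon D$. Fixing $\varepsilon$ small enough, we conclude that
$$\|x^j-\tilde x^j\|\le C\big(\|p-\tilde p\|+|s_j-\tilde s_j|\big).$$

Consequently the $j$-th terms of the $j$-admissible sequences form a Lipschitz image of a subset of $Z\times\mathbb R$. By Theorem 2.1, **a**, this image has dimension at most $\dim Z+1$. Countably many of the balls $B(\bar p,\varepsilon)$ cover each $Z_m$. Let $\mathcal E$ be the union of these images over $m$, over the chosen balls, and over $j$. ■

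## 3 Proximal Point Method for Unconstrained Minimization

We study problem (1.1) under the following hypotheses.

**Assumption A.** $f:\mathbb R^n\to\mathbb R$ is real analytic, quasiconvex and bounded from below.

**Assumption B.** The parameters $\lambda_k>0$ are fixed in advance, independently of the iterates, and satisfy (1.2).

Put $t_k=1/\lambda_k$. For smooth $f$, the iteration of [21] reads
$$x^{k-1}=x^k+t_k\nabla f(x^k).\tag{3.1}$$
A *proximal sequence* is any solution of (3.1), with the convention that it is constant if $x^0$ is critical. Such sequences exist from every $x^0$, since each subproblem has a global minimizer. They need not be unique.

If $x^k$ is critical, then $x^{k-1}=x^k$. So a sequence that starts at a noncritical point has no critical terms.

### 3.1 Convergence Results

We begin with a standard estimate of Fejér type; compare [10, 21].

**Proposition 3.1** *Under Assumption A, let $\{x^k\}$ be a proximal sequence with $x^0$ noncritical. Then $\{f(x^k)\}$ is decreasing. If $f\le f(x^k)$ on the closed ball with center $u$ and radius $r\ge0$, then*
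$$2r\|x^k-x^{k-1}\|\le\|x^{k-1}-u\|^2-\|x^k-u\|^2.\tag{3.2}$$

**Proof.** Let $g=\nabla f(x^k)$. Since $\langle g,x^{k-1}-x^k\rangle>0$, (2.1) gives $f(x^k)<f(x^{k-1})$. Applying (2.1) to $u+rg/\|g\|$ gives
$$\langle x^{k-1}-x^k,x^k-u\rangle\ge r\|x^{k-1}-x^k\|.$$
Now expand $\|x^{k-1}-u\|^2$. ■

Define the set of *trapped initial points*
$$T=\{x^0:\text{ some proximal sequence from }x^0\text{ satisfies }\lim f(x^k)>f^*\}.$$

**Theorem 3.1** *Suppose that Assumptions A and B hold.*

**a.** *We have $\dim T\le\dim Z+1$.*

**b.** *If $\dim Z\le n-2$, then $T$ has measure zero. If $\dim Z=n-1$, then $T$ has nonempty interior.*

**c.** *Every proximal sequence with $x^0\notin T$ satisfies $f(x^k)\to f^*$, and it converges to a global minimizer if one exists.*

**Proof.** **a.** Let $x^0\in T\setminus Z$, and take a proximal sequence from $x^0$ with $\lim f(x^k)>f^*$. Then $x^0$ is noncritical, and $f<\lim f(x^k)$ on some ball of positive radius. By (3.2),
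$$\sum_kt_k\|\nabla f(x^k)\|=\sum_k\|x^k-x^{k-1}\|<\infty.$$
Hence $\{x^k\}$ converges to a point $p$, and (1.2) forces $\nabla f(p)=0$. So $p\in Z$.

By Theorem 2.3 with $M=I$, some $x^j$ lies in $\mathcal E$. Writing $S_k=I+t_k\nabla f$, we obtain
$$T\subset Z\cup\bigcup_{j\ge0}(S_1\circ\cdots\circ S_j)(\mathcal E).$$
The maps $S_k$ are locally Lipschitz, so they do not increase dimension.

**b.** The first assertion follows from **a**. If $\dim Z=n-1$, take $p$ and $B$ from Lemma 2.2, and put $c=f(p)$ and $\tilde f=\max\{f,c\}$. The open set $O=B\cap\{f>c\}$ is nonempty by (2.3).

Given $x^{k-1}\in O$, let $x^k$ be a global minimizer of $\tilde f+(\lambda_k/2)\|\cdot-x^{k-1}\|^2$. Then $x^k$ is the projection of $x^{k-1}$ onto the closed convex set $\{\tilde f\le\tilde f(x^k)\}$, which contains $p$. Thus $\|x^k-p\|\le\|x^{k-1}-p\|$, and $x^k\in B$.

If $f(x^k)\le c$, then $\tilde f$ is differentiable at $x^k$ with zero gradient, by the choice of $B$. This gives $x^k=x^{k-1}$, a contradiction. Hence $x^k\in O$, and (3.1) holds. By induction, $O\subset T$.

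**c.** The first assertion is the definition of $T$. If a minimizer exists, (3.2) with $r=0$ shows that the distance to each minimizer is nonincreasing. The sequence is then bounded and its cluster points are minimizers, so it converges to one of them. ■

**Remark 3.1** Condition (1.2) cannot be weakened. For $f=\|x\|^2/2$ we have $x^k=x^0\prod_{i\le k}(1+t_i)^{-1}$, which for $x^0\neq0$ tends to zero only under (1.2).

For polynomials there is an algebraic criterion.

**Corollary 3.1** *Let $f$ be a quasiconvex polynomial bounded from below. Suppose that there is no $c>f^*$ for which $f-c$ is divisible by the cube of a nonconstant polynomial. Then, under Assumption B, $T$ has measure zero.*

**Proof.** Suppose that $Z$ contains a connected analytic hypersurface $\Sigma$, on which $f=c$. The polynomials vanishing on $\Sigma$ form a prime ideal of height one, generated by a polynomial $g$. Write $f-c=g^jh$ with $h\notin(g)$. Neither $h$ nor $\nabla g$ vanishes identically on $\Sigma$. At a point of $\Sigma$ where both are nonzero, $f-c$ has order $j$. Lemma 2.1 gives $j\ge3$, a contradiction. ■

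### 3.2 A Rate of Convergence for Most Initial Points

**Theorem 3.2** *Suppose that Assumption A holds and that $\dim Z\le n-q$ for an integer $q\ge2$. Let $K=\{f\le c_0\}$ be compact, with $c_0>f^*$, and let $\lambda_k=\lambda\ge2\max_K\|\nabla^2f\|$ for all $k$. Then each $x^0\in K$ has a unique proximal sequence, and there are $C,\gamma>0$ such that, for all $\delta>0$ and $k\ge1$,*

**a.** $\operatorname{vol}\{x^0\in K:\ \inf_i\operatorname{dist}(x^i,Z\cap K)<\delta\}\le C\delta^{q-1}$;

**b.** $\operatorname{vol}\{x^0\in K:\ f(x^k)-f^*>C/k\}\le Ck^{-\gamma}$.

**Proof.** Put $t=1/\lambda$ and $S=I+t\nabla f$. On the convex set $K$ we have $\|Sx-Sy\|\ge\|x-y\|/2$. Proximal sequences stay in $K$ by Proposition 3.1. Hence $x^k=J^k(x^0)$, where $J:K\to K$ is Lipschitz and $S\circ J=I$.

By Theorem 2.1, **a**, we can choose $c_1\in(f^*,c_0)$ with $f>c_1$ on $Z\cap K$. Let $K_1=\{c_1\le f\le c_0\}$. Applying (3.2) to a ball in $\{f<c_1\}$ gives, uniformly in $x^0\in K$,
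$$\sum_{k\ge0:\ x^k\in K_1}\|\nabla f(x^k)\|\le C.\tag{3.3}$$

*Step 1: distortion of volume.* Let $x\in K_1$ be noncritical, with $Sx\in K$. Write $g=\nabla f(x)$, $\nu=g/\|g\|$ and $A=\nabla^2f(x)$. The first estimate in (2.4) gives
$$0<\det DS(x)\le e^{t\operatorname{tr}A}\le e^{t\langle A\nu,\nu\rangle+C\|g\|}.$$
On the other hand,
$$\frac{\|\nabla f(Sx)\|}{\|g\|}\ge\frac{\langle\nabla f(Sx),\nu\rangle}{\|g\|}=1+\zeta,\qquad\zeta=t\int_0^1\langle\nabla^2f(x+\sigma tg)\nu,\nu\rangle\,d\sigma.$$
Here $|\zeta|\le1/2$ and $|\zeta-t\langle A\nu,\nu\rangle|\le C\|g\|$. The second estimate in (2.4) gives $\zeta^2\le C\|g\|$. Since $\log(1+\zeta)\ge\zeta-\zeta^2$, we obtain
$$\|\nabla f(x)\|\det DS(x)\le e^{C\|\nabla f(x)\|}\,\|\nabla f(Sx)\|.$$
Multiplying along a proximal sequence and using (3.3),
$$\|\nabla f(z)\|\det DS^k(z)\le C\|\nabla f(S^kz)\|\qquad\text{for }z\in K_1\cap J^k(K).\tag{3.4}$$
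For critical $z$ this inequality is trivial.

*Step 2: mean length inside a set.* Let $E\subset K_1$ be a Borel set. The change of variables $x^0=S^kz$ and (3.4) give
$$\int_K\sum_{k\ge0}\mathbf 1_E(x^k)\|\nabla f(x^k)\|\,dx^0\le C\int_E\ \sum_{k:\ z\in J^k(K)}\|\nabla f(S^kz)\|\,dz\le C\operatorname{vol}(E).\tag{3.5}$$
For the last inequality, note that the sets $J^k(K)$ decrease. If $z\in K_1\cap J^k(K)$, then $S^kz,\dots,Sz,z$ is an initial segment of a proximal sequence and lies in $K_1$. So (3.3) bounds the inner sum.

*Step 3: proof of **a**.* We may assume that $Z\cap K\ne\emptyset$ and that $\delta$ is small. Then
$$E=\{x\in K:\operatorname{dist}(x,Z\cap K)\le2\delta\}$$
is contained in $K_1$, and $\operatorname{vol}(E)\le C\delta^q$ by Theorem 2.1, **d**. By Theorem 3.1, almost every sequence converges to a minimizer and so eventually stays outside $E$.

If such a sequence comes within $\delta$ of $Z\cap K$, its steps that start in $E$ have total length at least $\delta$. Also $\|x^{k+1}-x^k\|\le2t\|\nabla f(x^k)\|$, by the choice of $\lambda$. The integrand on the left of (3.5) is therefore at least $\delta/(2t)$ for these initial points, and **a** follows.

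*Step 4: proof of **b**.* Suppose that a sequence stays at distance at least $\delta$ from $Z\cap K$. By (3.3) and Theorem 2.1, **c**, applied to $K_1$, the first index $k_0$ with $f(x^{k_0})<c_1$ satisfies $k_0\le C_1\delta^{-\theta}$. If $Z\cap K=\emptyset$, then $k_0$ is simply bounded.

All critical points in $\{f\le c_1\}$ are minimizers. So Theorem 2.1, **c**, and compactness give $f-f^*\le C\|\nabla f\|$ on this set. The choice of $\lambda$ gives
$$f(x^{i-1})-f(x^i)\ge\tfrac34t\|\nabla f(x^i)\|^2\ge\tfrac13t\|\nabla f(x^{i-1})\|^2.$$
Thus $e_i=f(x^i)-f^*$ satisfies $e_i\le e_{i-1}-e_{i-1}^2/C$ for $i>k_0$, whence $e_k\le C/(k-k_0)$ for $k>k_0$. Take $\delta=(2C_1/k)^{1/\theta}$, so that $k_0\le k/2$. Then **a** gives **b** with $\gamma=(q-1)/\theta$. ■

**Remark 3.2** If $Z$ meets the interior of $K$ at a point $p$, the volume in **b** cannot decay faster than polynomially. Indeed, $\|\nabla f(x)\|\le C\|x-p\|^2$ near $p$. For a small $c>0$, sequences that start in $B(p,c/k)$ therefore remain in $B(p,2c/k)$ for $k$ steps.

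### 3.3 Sharpness of the Results

**Example 3.1** *The bound $\dim Z+1$ is attained.* Let $2\le q\le n$ and $x=(y,z)\in\mathbb R^{q-1}\times\mathbb R^{n-q+1}$. For small $\eta>0$, consider the coercive polynomial
$$f=u^3+uw^2,\qquad u=\|x\|^2-1,\qquad w=\eta\|y\|^2.$$
Let $u=\psi_c(w)$ be the real root of $u^3+uw^2=c$. Then $\psi_0=0$, and $\psi_c'=-2uw/(3u^2+w^2)$ for $c\ne0$. Both $\psi_c'$ and $w\psi_c''$ are homogeneous functions of $(u,w)$ of degree zero, smooth off the origin. So they are bounded uniformly in $c$, and the Hessian of $y\mapsto\psi_c(\eta\|y\|^2)$ is $O(\eta)$.

For small $\eta$, each function $G_c=u-\psi_c(w)$ is therefore strictly convex in $x$. Since $\{f\le c\}=\{G_c\le0\}$, the function $f$ is quasiconvex.

At a point with $f=c$ and $(u,w)\ne0$ we have $\nabla f=(3u^2+w^2)\nabla G_c$. If this point is critical, it is the only point of $\{f\le c\}$, hence the minimizer. It follows that $Z=\{y=0,\ \|z\|=1\}$, which has dimension $n-q$.

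If $x^{k-1}=(0,z)$ with $\|z\|>1$, the intermediate value theorem gives a solution of (3.1) on the same ray with norm greater than $1$. Thus $T\supset\{y=0,\ \|z\|\ge1\}$, and $\dim T=n-q+1$ under Assumption B.

**Example 3.2** *There is a coercive quasiconvex $f\in C^\infty(\mathbb R^2)$ for which $Z$ has two points and $T$ has nonempty interior whenever $\inf\lambda_k$ is large enough.*

For small $\eta>0$, define
$$g(x,y)=2x+\sqrt{x^2+16y^2}+x^2+y^2,\qquad\vartheta(y)=\frac{(\eta y)^8}{1+(\eta y)^8},$$
$$\Phi(u,\vartheta)=u\exp\big(-(u^2+\vartheta)^{-1/8}\big),\qquad\Phi(0,0)=0,\qquad f=\Phi(g,\vartheta).$$
The quantity $g^2+\vartheta$ vanishes only at $(0,0)$ and $(-1,0)$. The function $g$ is smooth except at the origin, where its derivatives grow at most polynomially and $g^2+\vartheta\ge\|(x,y)\|^8/C$. Hence $f$ is $C^\infty$ and flat at these two points. It is coercive, and $f^*\le f(-1/2,0)<0$.

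The function $\Phi$ is an increasing bijection in $u$. Let $u=\psi_c(\vartheta)$ solve $\Phi=c$, so that $\psi_0=0$. For $c\ne0$, put $r=u^2+\vartheta$ and $N=8r^{9/8}+2u^2$. Differentiating in $\vartheta$,
$$\psi_c'=-u/N,\qquad\psi_c''=-\psi_c'(1+N')/N.$$
Since $|u\psi_c'|\le1/2$, we have $|N'|\le C(1+r^{1/8})$. For $0<\vartheta\le1$ it follows that $|\psi_c'|\le\vartheta^{-3/4}$ and $|\psi_c''|\le C\vartheta^{-7/4}$. Moreover $|\vartheta'(y)|\le C\eta\vartheta^{7/8}$ and $|\vartheta''(y)|\le C\eta^2\vartheta^{3/4}$. Thus $|(\psi_c\circ\vartheta)''|\le C\eta^2$ uniformly in $c$.

For small $\eta$, every function $g-\psi_c\circ\vartheta$ is strictly convex. As in Example 3.1, $f$ is quasiconvex and $Z=\{(0,0),(-1,0)\}$.

Let $W=\{0<x<1,\ |y|<x/4\}$, and suppose that $x^{k-1}\in W$. The point $x^k=(x,y)$ lies in a fixed compact sublevel set, and $\nabla f(0)=0$. So $\|x^k-x^{k-1}\|\le Ct_k\|x^k\|$. For small $t_k$ this gives $0<x<2$ and $|y|<x/2$.

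In that region $\Phi_u,\Phi_\vartheta>0$ and $0<f_x\le7\Phi_u$. Also $f_y=\kappa y$, with
$$\kappa\ge\frac{16\,\Phi_u}{\sqrt5\,x}\ge\frac{f_x}x.$$
By (3.1), the step decreases $x$ and does not increase $|y|/x$. Hence $x^k\in W$. Since $f>0$ on $W$, no proximal sequence that starts in $W$ is minimizing.

## 4 Proximal Point Method on the Nonnegative Orthant

We turn to problem (1.3). Here $\Omega=\mathbb R^n_{++}$, so $Z$ contains only interior points. Assumption A is replaced by the following.

**Assumption A′.** $f:\overline\Omega\to\mathbb R$ is locally Lipschitz, quasiconvex, bounded from below, and real analytic on $\Omega$.

By continuity, $f^*$ is the optimal value of (1.3).

### 4.1 Regular Proximal Distances

Following [5], a proximal distance is a function $d\ge0$ such that, for each $y\in\Omega$, the function $d(\cdot,y)$ is lower semicontinuous, convex and coercive, vanishes at $y$, has its domain in $\overline\Omega$, and is subdifferentiable exactly on $\Omega$.

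**Definition 4.1** *A proximal distance $d$ is* regular *if there is $H:\Omega\times\Omega\to\mathbb R_+$ such that:*

**i.** *$d$ is $C^3$ on $\Omega\times\Omega$, with $\nabla^2_{11}d$ positive definite and $\nabla^2_{12}d$ invertible;*

**ii.** *$\langle u-x,\nabla_1d(x,y)\rangle\le H(u,y)-H(u,x)$ for all $u,x,y\in\Omega$;*

**iii.** *each $H(u,\cdot)$ is continuous, vanishes exactly at $u$, and has sublevel sets that are compact subsets of $\Omega$.*

For convergence to a solution that may lie on the boundary, we use one more condition, taken from [5, 21].

**iv.** *$H$ extends to a nonnegative function on $\overline\Omega\times\Omega$, with **ii** valid for $u\in\overline\Omega$. For such $u$, the function $H(u,\cdot)$ has bounded sublevel sets, and a bounded sequence $\{y^k\}\subset\Omega$ converges to $u$ if and only if $H(u,y^k)\to0$.*

**Remark 4.1** The Bregman distances of
$$\sum x_i\log x_i,\qquad-\sum x_i^a\quad(0<a<1),\qquad-\sum\log x_i$$
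are regular, with $H=d$. The first two also satisfy **iv**.

A $\varphi$-divergence $\sum y_i\varphi(x_i/y_i)$ is regular and satisfies **iv** when $\varphi\in C^3(0,\infty)$, $\varphi''>0$, $\varphi(1)=0$ and
$$\varphi''(1)(1-1/s)\le\varphi'(s)\le\varphi''(1)\log s\qquad(s>0).$$
These inequalities give **ii** with $H(u,y)=\varphi''(1)\sum\big(u_i\log(u_i/y_i)-u_i+y_i\big)$. An example is $\varphi(s)=s-\log s-1$.

### 4.2 Proximal Method

A proximal sequence is now a sequence in $\Omega$ satisfying
$$t_k\nabla f(x^k)+\nabla_1d(x^k,x^{k-1})=0,\tag{4.1}$$
taken constant if $x^0$ is critical. The set $T\subset\Omega$ is defined as before.

**Lemma 4.1** *Let $d$ be a proximal distance, and let $g$ be locally Lipschitz and bounded from below on $\overline\Omega$. For $y\in\Omega$ and $\lambda>0$, the function $g+\lambda d(\cdot,y)$ has a global minimizer, and every global minimizer lies in $\Omega$.*

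**Proof.** Existence follows from coercivity and lower semicontinuity. At a minimizer $x$ we have $d(z,y)\ge d(x,y)-C\|z-x\|$ for $z$ near $x$. A convex function with this property is subdifferentiable at $x$, so $x\in\Omega$. ■

In particular, under Assumption A′ and for regular $d$, proximal sequences exist from every $x^0\in\Omega$.

**Theorem 4.1** *Suppose that Assumptions A′ and B hold and that $d$ is regular.*

**a.** *We have $\dim T\le\dim Z+1$. In particular, $T=\emptyset$ if $Z=\emptyset$.*

**b.** *If $\dim Z\le n-2$, then $T$ has measure zero. If $\dim Z=n-1$, then $T$ has nonempty interior.*

**c.** *Every proximal sequence with $x^0\notin T$ satisfies $f(x^k)\to f^*$. If **iv** holds and (1.3) has a solution, the sequence converges to a solution.*

**Proof.** Since $\nabla_1d(y,y)=0$, equation (4.1) has the form (2.5) with the $C^1$ map
$$M(x,y)=\Big(\int_0^1\nabla^2_{11}d\big(y+\sigma(x-y),y\big)\,d\sigma\Big)^{-1}.$$
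As in Section 3, a sequence with $x^0$ noncritical has no critical terms, and $\{f(x^k)\}$ is decreasing. If $f\le f(x^k)$ on a closed ball in $\Omega$ with center $u$ and radius $r$, then (2.1), (4.1) and **ii** give
$$r\,t_k\|\nabla f(x^k)\|\le t_k\langle\nabla f(x^k),x^k-u\rangle\le H(u,x^{k-1})-H(u,x^k).\tag{4.2}$$

**a.** Suppose that $x^0\notin Z$ and $\lim f(x^k)>f^*$. Then (4.2) holds for all $k$ with one ball of positive radius. By **iii**, the sequence stays in a compact subset of $\Omega$, so the matrices $M(x^k,x^{k-1})$ are bounded. Also $\sum t_k\|\nabla f(x^k)\|<\infty$. Therefore the sequence has finite length and, by (1.2), its limit belongs to $Z$. By Theorem 2.3 it has a term in $\mathcal E$.

By **i** and the implicit function theorem, each set
$$\{(x,y)\in\Omega\times\Omega:\ t_k\nabla f(x)+\nabla_1d(x,y)=0\}$$
is covered by countably many graphs of $C^1$ maps $x\mapsto y$. Hence $T\setminus Z$ is covered by countably many locally Lipschitz images of subsets of $\mathcal E$.

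**b.** Only the case $\dim Z=n-1$ requires proof. Take $p$ and $B$ from Lemma 2.2, and put $c=f(p)$ and $\tilde f=\max\{f,c\}$. By **iii**, there is $\rho>0$ with $\{H(p,\cdot)\le\rho\}\subset B$. The set $O=\{H(p,\cdot)<\rho\}\cap\{f>c\}$ is open and nonempty.

Given $x^{k-1}\in O$, let $x^k\in\Omega$ minimize $\tilde f+\lambda_kd(\cdot,x^{k-1})$, as in Lemma 4.1. Then $x^k$ minimizes $d(\cdot,x^{k-1})$ on the convex set $\{\tilde f\le\tilde f(x^k)\}$, which contains $p$. Thus $\langle p-x^k,\nabla_1d(x^k,x^{k-1})\rangle\ge0$, and **ii** gives $H(p,x^k)<\rho$.

If $f(x^k)\le c$, then $\nabla\tilde f(x^k)=0$ and $x^k=x^{k-1}$, a contradiction. Hence $x^k\in O$ and (4.1) holds. So $O\subset T$.

**c.** The first assertion is the definition of $T$. Under **iv**, inequality (4.2) holds with $r=0$ for every solution $u$, so $H(u,x^k)$ is nonincreasing. The sequence is therefore bounded, and any cluster point $\bar x$ is a solution. Then $H(\bar x,x^k)$ tends to zero along a subsequence, hence along the whole sequence. By **iv**, $x^k\to\bar x$. ■

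**Remark 4.2** The proof uses only that $\Omega$ is open and convex. Take $\Omega=\mathbb R^n$ and suppose that $\nabla f$ is $L$-Lipschitz. For $0<t<1/L$, the Bregman distance of $\|x\|^2/2-tf$ is regular and satisfies **iv**. With $t_k=t$, equation (4.1) becomes $x^k=x^{k-1}-t\nabla f(x^{k-1})$. So Theorem 4.1 also covers the gradient method with such a constant step.

**Example 4.1** *Theorem 4.1 fails for the logarithmic-quadratic distance*
$$d(x,y)=\sum y_i^2\phi(x_i/y_i),\qquad\phi(s)=\mu(s-\log s-1)+\tfrac\nu2(s-1)^2,\qquad\nu>\mu>0.$$
This distance satisfies **i**, **ii** and **iv**, with $H$ a multiple of $\|u-y\|^2$; see [5]. It lacks only the compactness required in **iii**.

Take the polynomial of Example 3.1 with $n=q=2$. Move it by a rigid motion so that its critical point $(0,1)$ goes to $p=(2,0)$, with $\ell_p$ a positive multiple of $(1,1)$. The other two critical points then lie outside the orthant, so $Z=\emptyset$ for problem (1.3). The point $p$ is not optimal, because $f(p-\sigma(1,0))<f(p)$ for small $\sigma>0$.

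Let $W=\{p+(s,y):0<s<\varepsilon,\ 0<y<\varepsilon s\}$, where $\varepsilon\le\nu/(2\nu+4\mu)$ is small. By (2.3), $f>f(p)$ on $W$. A step from $x=p+(s,y)\in W$ to $x^+=p+(s^+,y^+)$ satisfies
$$(x_i-x_i^+)(\nu+\mu x_i/x_i^+)=t_k\,\partial_if(x^+),\qquad i=1,2.\tag{4.3}$$
Since $f(x^+)<f(x)$, the point $x^+$ lies in a fixed compact set. As $\nabla f(p)=0$, we get $\|x^+-x\|\le Ct_k\|x^+-p\|$. For small $t_k$ this gives $\|x^+-x\|\le s/2$, so $s^+\ge s/2$.

By Lemma 2.1, applied on $\mathbb R^2$, we have $0<\partial_1f(x^+)\le2\partial_2f(x^+)$. Hence $s^+<s$. If $y^+\le y/2$, then $y^+<\varepsilon s^+$. Otherwise (4.3) gives
$$y-y^+\ge\frac{t_k\partial_2f(x^+)}{\nu+2\mu}\ge\frac{\nu(s-s^+)}{2\nu+4\mu}\ge\varepsilon(s-s^+),$$
and again $y^+<\varepsilon s^+$.

Thus, if $\inf\lambda_k$ is large enough, every logarithmic-quadratic sequence that starts in $W$ remains in $W$ and is not minimizing. For the same problem and any parameters satisfying (1.2), Theorem 4.1 shows that every entropic proximal sequence converges to a solution.

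## 5 Conclusion and Discussion

For real analytic quasiconvex objectives bounded from below, stationary proximal steps under condition (1.2) are minimizing from almost every initial point exactly when the non-optimal critical points contain no hypersurface. In that case neither vanishing parameters nor global solutions of the subproblems are needed. On the orthant the choice of distance matters: regular distances are never trapped at the boundary, while the logarithmic-quadratic distance can be.

The exceptional set depends on the parameter sequence, so our results do not cover parameters chosen from the iterates. The rate in Theorem 3.2 is proved only for the Euclidean method with a large constant parameter, and its constants depend on $f$, $K$ and $\lambda$ in a way that we do not estimate. We leave these questions open.
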